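# A sharp bit threshold for community detection from compressed rows of a sparse directed network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random projection replaces each row of an adjacency matrix by a short summary and looks for communities in the summaries. We ask how short the summaries can be when every way of compressing a row is allowed. The setting is a stochastic block model with $N$ nodes and a fixed number of communities, all of expected degree $N\theta$, where $\log N\ll N\theta\le N^{1-c_0}$. For directed networks with $N\theta\ll\sqrt{N\log N}$, strong consistency has a sharp threshold at
$$\frac{\log N\,\log_2(1/\theta)}{\log(1/\rho)+1-\rho}$$
bits per node, where $\rho$ is a Chernoff coefficient of the model. The threshold is attained in polynomial time by letting each node name a fixed number of random neighbors. For two symmetric communities and $N\theta\gg\sqrt{N\log N}$, another scheme does strictly better, so the restriction on the degree cannot be removed. For undirected networks we treat linear sketches, and show that the number of bits they need per node is of order $\log^2N$.

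**Keywords and phrases:** Communication constraints, Community detection, Random projection, Sharp threshold, Stochastic block model, Subsampling.

## 1. INTRODUCTION

A large network is often held as a collection of adjacency lists, with no single machine seeing them all. One way to find its communities is to compress each list where it is stored and to cluster the results. Qi, Zhu and Wang [20] proposed a method of this kind. They form $Z=AX$, where $A$ is the adjacency matrix and $X$ is an $N\times d$ Gaussian matrix, and apply $k$-means to the rows of $Z$. Under a stochastic block model (SBM) [13] with link probabilities of order $\theta$, their condition for strong consistency is $d\gg\log N/\theta^2$. For a sparse network, this makes the summary longer than the row. They close by asking about other distributions for $X$, about a common framework for projection and subsampling, and about distributed computation. Behind all three is the question of which summary of a row is best, and how long it must be.

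Several lines of work bear on this question. When the whole network is observed, the threshold for strong consistency [1, 2, 18] and the optimal error rate [9, 22] are known. Particular reductions have also been analyzed, including sampled or queried links [6, 21], randomized spectral methods [23] and aggregated link counts [8]. These results do not bound what a different reduction could achieve. Arbitrary summaries are studied in graph sketching, for tasks such as finding a spanning forest [5, 19] or a planted clique in a directed graph [7]. They are also studied in two-party testing and estimation [3, 10, 17]. We know of no earlier sharp threshold for community detection over all row summaries.

We obtain such a threshold for SBMs with fixed community proportions, a fixed positive connectivity pattern and equal expected degrees $N\theta$, where $\log N\ll N\theta\le N^{1-c_0}$. There are three findings.

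1. In the directed model with $N\theta\ll\sqrt{N\log N}$, no summary beats a uniform sample of a fixed number of neighbors, even in the leading constant. This covers every finite-precision projection and every nonlinear encoder.
2. In the directed model with two symmetric communities and $N\theta\gg\sqrt{N\log N}$, sampling neighbors in couples beats that constant.
3. In the undirected model, linear sketches need order $\log^2N$ bits per node. Among projection matrices with polynomially bounded integer entries, the optimal dimension $d$ is of order $\log N$.

The directed model has independent rows, as in the moment calculations of [20], and it suits follower and hyperlink networks. We prove no lower bound for nonlinear summaries when both endpoints see each link.

The lower bounds rest on two tools. The first is a functional inequality for sparse Bernoulli vectors, which limits what a summary says about its own node. The second is a resampling argument, which limits what a summary says about other nodes.

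Section 2 gives the method and the theorems. Section 3 evaluates the threshold in examples, and Section 4 lists open problems. The proofs are in the Appendix.

## 2. METHODOLOGY

### 2.1 Row summaries and the neighbor sampling method

The labels $C=(C_1,\dots,C_N)$ are independent with distribution $\pi$ on $\{1,\dots,K\}$. Given $C$, the entry $a_{ij}$ is Bernoulli with mean $\theta B_{C_iC_j}$ for $i\ne j$, and $a_{ii}=0$. In the *directed* model all entries are conditionally independent. In the *undirected* model this holds for $i<j$, and $a_{ji}=a_{ij}$. We write $A_i$ for row $i$ and identify it with the set of neighbors of $i$.

A *$b$-bit scheme* consists of a random seed $\omega$ independent of the network, summaries $Z_i=\phi_i(A_i,\omega)\in\{0,1\}^b$, and an estimator $\widehat C$ computed from $Z=(Z_1,\dots,Z_N)$ and $\omega$. The maps are arbitrary and may depend on $(\pi,B,\theta)$. The mis-clustered rate is
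$$\mathrm{MCR}=\min_\varphi N^{-1}\#\{i:\varphi(\widehat C_i)\ne C_i\},$$
where $\varphi$ ranges over permutations of the labels. A scheme is *strongly consistent* if $P(\mathrm{MCR}=0)\to1$. Put
$$\ell=\log(1/\theta),\qquad s=b/\log_2(1/\theta).$$

A node can name a random neighbor by giving its position in a shared random list, as in rejection sampling [12]. This costs about $\log_2(1/\theta)$ bits, so $b$ bits pay for about $s$ neighbors. Algorithm 1 spends almost the whole budget in this way. Fixed-size neighbor sampling is familiar from graph learning [11], and the use of a pilot estimate followed by a likelihood step follows [2, 9].

> **Algorithm 1. Neighbor Sampling Algorithm**
>
> **Input:** the budget $b$ and the parameters $(\pi,B,\theta)$. Set $\Delta=\sqrt s$, $M_0=20\max B_{kl}$, $L=\lceil\theta^{-1}\log^2N\rceil$ and $n=\lfloor b/\lceil\log_2(L+1)\rceil-M_0\Delta\rfloor$.
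>
> 1. From the seed, give each node a list of $L$ independent uniform nodes. Mark each pair $i<j$ independently with probability $\Delta/(N\theta)$.
> 2. Node $i$ reports the positions of the first $n$ entries $j$ of its list with $a_{ij}=1$. These are its *sampled links*.
> 3. Among its marked pairs $i<j$, node $i$ reports the positions of those with $a_{ij}=1$, unless there are more than $M_0\Delta$. These are its *pilot links*.
> 4. Apply the spectral method of Lemma A.1 to the pilot links, obtaining labels $\widetilde C$.
> 5. Let $Y_{vm}$ count the sampled links between $v$ and nodes with pilot label $m$, in either direction and with multiplicity.
>
> **Output:** $\widehat C_v=\arg\max_k\sum_mY_{vm}\log B_{km}$ for $1\le v\le N$.

A node with fewer than $n$ hits on its list, or more than $L$ marked pairs, sends an arbitrary string.

### 2.2 Strong consistency for the directed SBM

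We use the following conditions throughout.

**(A1)** (Communities) The number $K\ge2$, the positive vector $\pi$ and the matrix $B$ are fixed. The matrix $B$ is symmetric, with positive entries and distinct rows, and $\sum_m\pi_mB_{km}=1$ for every $k$.

**(A2)** (Sparsity) $N\theta\gg\log N$, and $\theta\le N^{-c_0}$ for a fixed $c_0>0$.

The last part of (A1) makes the expected degrees equal, so that a node cannot read its label from its own row. Condition (A2) gives $\ell\asymp\log N$. Define
$$\rho_{kl}(t)=\sum_m\pi_mB_{km}^tB_{lm}^{1-t},\qquad \rho=\max_{k\ne l}\min_{0\le t\le1}\rho_{kl}(t),\qquad J=\log(1/\rho)+1-\rho .$$
By (A1), $0<\rho<1$.

Evidence about $C_v$ comes from $Z_v$ and from the other summaries. We begin with $Z_v$. For a positive vector $w$, let $P_w$ be the law of independent Bernoulli$(\theta w_j)$ variables, and let $P_1$ be the case $w\equiv1$. Let $G(y\mid a)$ be any channel from binary vectors to a finite set, and write $G_w(y)=\sum_aP_w(a)G(y\mid a)$. Its information density is
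$$\iota=\log\{G(Y\mid a)/G_1(Y)\},\qquad a\sim P_1,\quad Y\sim G(\cdot\mid a).$$

**Proposition 2.1.** *Let $(\gamma_j,\alpha_j)$ be independent copies of a fixed pair $(\gamma_0,\alpha_0)$ of positive variables, each with finitely many values and mean one. Put $D=E\{\gamma_0\log(\gamma_0/\alpha_0)\}$. Given the pairs, draw $Y$ from $G_\gamma$. For every $\varepsilon>0$ there are $c,M,\theta_0>0$ such that*
$$P\left\{\log\frac{G_\gamma(Y)}{G_\alpha(Y)}>(D+\varepsilon)u\right\}\le2P(\iota>u\ell)+\theta+Me^{-cu}$$
*for all $\theta\le\theta_0$, all $u\ge0$, all vector lengths and all channels $G$.*

A deterministic $b$-bit summary satisfies $P\{\iota>(s+1)\ell\}\le\theta$. As $s\to\infty$, its log-likelihood ratio is therefore at most $(D+o(1))s$ with high probability. This is the value produced by $s$ sampled neighbors.

We turn to the other summaries. Fix deterministic encoders and put
$$p_{iv}=P(a_{iv}=1\mid Z_i,C),\qquad \eta=\ell^{-8},\qquad H_i=\{v\ne i:p_{iv}>\eta\}.$$
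We say that $Z_i$ *exposes* the nodes in $H_i$. The exposure of $v$ to community $m$ is
$$W_{vm}=\theta\sum_{i\ne v:\,C_i=m}P(v\in H_i\mid C,\ a_{iv}=1).$$

**Proposition 2.2.** *Assume (A1), (A2), the directed model, and $1+N\theta^2\ll s=O(\log N)$. There are nonrandom numbers $w_v\ge0$ such that, uniformly over the encoders and for each $m$,*
$$\frac1N\sum_vw_v\le(1+o(1))s,\qquad \frac1N\sum_vE(W_{vm}-\pi_mw_v)_+=o(s).$$

Thus the encoders may favor some nodes over others, but they cannot concentrate the exposure of a node on one community. The two propositions lead to the main result.

**Theorem 2.1.** (Sharp Threshold) *Assume (A1) and (A2).*

*(i) If $1\ll s=O(\log N)$, then Algorithm 1 is a polynomial-time $b$-bit scheme with*
$$E(\mathrm{MCR})\le e^{-(J-o(1))s}+O(N^{-2}),$$
*in both the directed and the undirected model.*

*(ii) In the directed model, if $1+N\theta^2\ll s=O(\log N)$, then every $b$-bit scheme has*
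$$E(\mathrm{MCR})\ge e^{-(J+o(1))s}.$$

*(iii) In the directed model with $N\theta^2\ll\log N$, fix $\varepsilon>0$ and put*
$$b^*=J^{-1}\log N\,\log_2(1/\theta).$$
*If $b\ge(1+\varepsilon)b^*$, then strong consistency is attainable in polynomial time. If $b\le(1-\varepsilon)b^*$, then $P(\mathrm{MCR}=0)\to0$ for every $b$-bit scheme.*

The two terms of $J$ have different sources. A node names a fixed number of neighbors, and each contributes $\log(1/\rho)$. It is also named by an approximately Poisson number of other nodes, and these contribute $1-\rho$ per expected link.

The lower bounds also hold for an undirected network in which each pair is seen by only one endpoint, chosen independently of the network. Such a scheme is a directed scheme that ignores one entry of each pair.

The condition $N\theta^2\ll\log N$ marks a real change in the problem.

**Proposition 2.3.** *Consider the directed model under (A2), with $N$ even, $K=2$, $\pi=(1/2,1/2)$, $B_{11}=B_{22}=1+\lambda$ and $B_{12}=1-\lambda$, where $0<\lambda<1$. If $N\theta^2\gg\log N$, then for some $\varepsilon=\varepsilon(\lambda)>0$ there is a strongly consistent scheme with $b\le(1-\varepsilon)b^*$.*

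### 2.3 Denser networks and undirected projections

The order of the threshold is the same throughout (A2). It also holds for linear methods in the undirected model. A *linear sketch with $b$ bits per node* is a statistic
$$Z=\sum_{i<j}a_{ij}z_{ij},$$
where the $z_{ij}$ are determined by the seed and lie in an abelian group of order at most $2^{Nb}$. Such a sketch need not act row by row.

**Theorem 2.2.** (Optimal Order) *Assume (A1) and (A2).*

*(i) If $b=o(\log^2N)$, then $P(\mathrm{MCR}=0)\to0$ for every $b$-bit scheme in the directed model. The same holds in the undirected model for every estimator based on a linear sketch with $b$ bits per node.*

*(ii) In both models there is a matrix $X\in\{0,\dots,N\}^{N\times d}$ with $d=O(\log N)$ such that a polynomial-time estimator based on $Z=AX$ is strongly consist.*

If the entries of $X$ are integers bounded by a fixed power of $N$, then $AX$ is a linear sketch with $O(d\log N)$ bits per node. Hence, over all distributions of such $X$ independent of the network, the optimal projection dimension is $d\asymp\log N$. Some bound on precision is needed here, because one generic real projection determines a binary row.

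## 3. NUMERICAL ILLUSTRATION

Table 1 evaluates the leading-order formulas for two equal communities with $N=10^6$ and $N\theta=10^3$. The entries are not simulation results. The ratios of link probabilities are among those used in [20].

*Table 1. Leading-order thresholds for the directed model.*

| $B_{11}/B_{12}$ | $\rho$ | $J$ | $2(1-\rho)$ | Neighbors $\log N/J$ | Bits $b^*$ |
|---|---|---|---|---|---|
| 2.5 | 0.904 | 0.198 | 0.193 | 70 | 700 |
| 10 | 0.575 | 0.978 | 0.850 | 14 | 140 |
| 20 | 0.426 | 1.428 | 1.148 | 9.7 | 96 |

For comparison, $\log N/\theta^2$ is about $1.4\times10^7$ here. The fourth column is the Chernoff–Hellinger exponent [2], per unit of $s$, for Bernoulli subsampling that keeps $s$ links per row on average. It is always smaller than $J$, so fixing the sample size matters at leading order.

## 4. CONCLUSIONS

For directed equal-degree SBMs satisfying (A1) and $\log N\ll N\theta\ll\sqrt{N\log N}$, we have found how many bits per row strong consistency requires. Projection and subsampling belong to one class of methods, and fixed-size neighbor sampling is optimal in that class.

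Three problems remain open. The first is the exact constant above degree $\sqrt{N\log N}$, where we have determined only the order. The second is a lower bound for nonlinear summaries when both endpoints see each link. The summaries are then conditionally dependent, and our proof does not apply. The third is the treatment of unequal degrees, where a node can learn something about its own label before choosing what to report.

## APPENDIX A. PROOFS

Below, $c$ and $M$ denote positive constants that may change from line to line. They do not depend on $N$, $\theta$ or the encoders. In the lower bounds we condition on the seed, so the encoders are deterministic.

### A.1 Proof of Proposition 2.1

Choose $q\in(0,1)$ and $\Lambda$ such that
$$\Lambda>\Lambda_0:=E(\gamma_0^{1+q}\alpha_0^{-q})\ge1,\qquad \log\Lambda<q(D+\varepsilon).$$
This is possible because $q^{-1}\log\Lambda_0\to D$ as $q\to0$. Put
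$$\kappa=\frac{\log\Lambda}{\ell},\qquad \Psi_0(x,y)=x^{1+q}y^{-q},\qquad \Psi=\Psi_0^{1+\kappa}.$$
The function $\Psi_0$ is convex and homogeneous of degree one, hence subadditive. We claim that, for small $\theta$ and all positive functions $f,g$ on the binary cube,
$$E\,\Psi(P_\gamma f,P_\alpha g)\le P_1\Psi(f,g).\tag{1}$$
Proving such an inequality on two points and then tensorizing is the method of hypercontractivity; see [4, 17].

**1. One coordinate.** Since $\Psi$ is multiplicative, we may take $f(0)=g(0)=1$. Write $x=f(1)$, $y=g(1)$ and
$$U=1+\theta\gamma_0(x-1),\qquad V=1+\theta\alpha_0(y-1).$$
We must show
$$E\Psi(U,V)\le1-\theta+\theta\Psi(x,y).\tag{2}$$
Put $r=\max(|x-1|,|y-1|)$ and $h=\theta\Psi_0(x,y)$. Let $c_1$ be a small constant.

*Case 1: $\theta r\le c_1\kappa$.* The Hessian of $\Psi$ has positive diagonal and determinant
$$\kappa q(1+q)(1+\kappa)^2\Psi^2/(xy)^2.$$
So $\Psi$ is convex, and on $\{r\le1/2\}$ the eigenvalues of its Hessian lie in $[c\kappa,M]$. Let $T$ be its tangent plane at $(1,1)$. Convexity along rays gives $\Psi-T\ge c\kappa\min(r^2,r)$ everywhere. Since $\gamma_0$ and $\alpha_0$ have mean one,
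$$E\Psi(U,V)\le1-\theta+\theta T(x,y)+M\theta^2r^2.$$
For small $c_1$ and $\theta$ we have $M\theta r^2\le c\kappa\min(r^2,r)$, and (2) follows.

*Case 2: $h\ge\kappa^2$.* Subadditivity gives $\Psi_0(U,V)\le1+w$, where $w=M\theta+\Psi_0(\gamma_0,\alpha_0)h$. Uniformly in $h\ge\kappa^2$, we have $Ew=(\Lambda_0+o(1))h$ and
$$(1+w)^\kappa\le(Mh/\kappa^2)^\kappa=(1+o(1))h^\kappa.$$
From $(1+w)^{1+\kappa}\le1+(1+\kappa)w(1+w)^\kappa$ we obtain
$$E\Psi(U,V)\le1+(\Lambda_0+o(1))h^{1+\kappa}.$$
On the other hand, $\theta\Psi(x,y)=\Lambda h^{1+\kappa}$ and $\theta=o(h^{1+\kappa})$. Thus (2) follows from $\Lambda>\Lambda_0$.

*Case 3: $\theta r>c_1\kappa$ and $h<\kappa^2$.* Here $r>1$. If $x\ge y$, then $h\ge\theta x>c_1\kappa$, which is impossible for small $\theta$. Hence $y=1+r$. Put $z=\theta\alpha_0r/2\ge\theta\alpha_0y/4$. Monotonicity in the first argument and subadditivity give
$$\Psi_0(U,V)\le\Psi_0(1,1+z)+\Psi_0(\theta\gamma_0x,z)\le1-c\kappa+M\kappa^2\le1-\theta.$$
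This proves (2).

**2. Tensorization.** Condition on all pairs but the first, average $f$ and $g$ over all coordinates but the first, and apply the one-coordinate inequality. For each value of $a_1$, the result has the form of the left side of (1) with one coordinate fewer. Induction proves (1). By continuity it also holds for $f=g\ge0$, with $\Psi(0,0)=0$.

**3. Application to a channel.** Put
$$f_y(a)=\frac{G(y\mid a)}{G_1(y)}\,\mathbf 1\left\{\frac{G(y\mid a)}{G_1(y)}\le e^{u\ell}\right\},\qquad \widetilde G(y)=G_1(y)P_\gamma f_y.$$
Apply (1) with $f=g=f_y$, multiply by $G_1(y)$ and sum over $y$. Since $P_\alpha f_y\le G_\alpha(y)/G_1(y)$,
$$E\sum_y\widetilde G\,(\widetilde G/G_1)^\kappa(\widetilde G/G_\alpha)^{q(1+\kappa)}\le e^{\kappa u\ell}=\Lambda^u.\tag{3}$$

Because $EP_\gamma=P_1$, we have $E\sum_y(G_\gamma-\widetilde G)=P(\iota>u\ell)$. So the event $\widetilde G(Y)<G_\gamma(Y)/2$ has probability at most $2P(\iota>u\ell)$. The event $G_\gamma(Y)<\theta G_1(Y)$ has probability at most $\theta$.

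Outside these two events, the summand in (3) is at least $cG_\gamma(G_\gamma/G_\alpha)^{q(1+\kappa)}$, since $\theta^\kappa=1/\Lambda$. Markov's inequality bounds the remaining probability by $M\Lambda^ue^{-q(D+\varepsilon)u}\le Me^{-cu}$. ∎

### A.2 Proof of Proposition 2.2

Fix a node $i$.

**1. A summary locates few links.** Let $\Xi$ be a variable given which the entries of $A_i$ are independent with means at most $\theta\ell$. Let $H$ be a set determined by $(Z_i,\Xi)$, and put
$$\tau=\log\{\eta/(\theta\ell)\}=(1-o(1))\ell.$$
For each fixed value $z$ of the summary, the variable $\exp\{\tau|A_i\cap H(z,\Xi)|-\eta|H(z,\Xi)|\}$ has mean at most one. Sum over the $2^b$ values and apply Jensen's inequality to get
$$\tau E|A_i\cap H|\le s\ell+\eta E|H|.\tag{4}$$
Take $\Xi=C$ and $H=H_i$. The definition of $H_i$ gives $\eta E|H_i|\le E|A_i\cap H_i|$, so
$$\eta E|H_i|\le E|A_i\cap H_i|\le2s.\tag{5}$$
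This also holds conditionally on $C$. It needs no condition on $N\theta^2$.

**2. Removing the labels.** The set $H_i=H_i(Z_i,C)$ depends on the labels. We cover most of $A_i\cap H_i$ by a set generated from $A_i$ alone.

By (A1), $A_i$ has law $P_1$ given $C_i=m$, for every $m$. Given $A_i$, draw independent label vectors $C^{m,r}$, for $m\le K$ and $r\le R$, from the conditional law of $C$ given $A_i$ and $C_i=m$. Define
$$S_i=A_i\cap\bigcup_{m,r}H_i(Z_i,C^{m,r}).$$
Let $\Xi$ be the collection of resampled vectors. Given $\Xi$, the entries of $A_i$ are independent. Each resampled label multiplies the odds of a link by at most a constant. For $R=\lfloor c\log\ell\rfloor$ with $c$ small, the conditional means are therefore at most $\theta\ell$. By (4) and (5),
$$E|S_i|\le(s\ell+2KRs)/\tau=(1+o(1))s.\tag{6}$$

Given $A_i$ and $C_i=m$, the vectors $C,C^{m,1},\dots,C^{m,R}$ are exchangeable. For each of them, consider the links that it exposes and the other $R$ do not. These $R+1$ sets are disjoint and have equal expected size, and the last $R$ lie in $S_i$. Hence
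$$E|(A_i\cap H_i)\setminus S_i|\le E|S_i|/R=o(s).\tag{7}$$

**3. Concentration.** Define
$$e_{iv}(A_i)=P(v\in S_i\mid A_i),\qquad u_{iv}=E(e_{iv}\mid C,a_{iv}=1),\qquad \bar u_{iv}=P_1(e_{iv}\mid a_{iv}=1).$$
Put $w_v=\theta\sum_{i\ne v}\bar u_{iv}$. Then $\sum_vw_v=\sum_iE|S_i|$, so (6) gives the first assertion. By (7) and the positivity of $B$,
$$W_{vm}\le\theta\sum_{i\ne v}\mathbf 1\{C_i=m\}u_{iv}+\zeta_v,$$
where $\zeta_v\ge0$ and $N^{-1}\sum_vE\zeta_v=o(s)$.

Fix $a_{iv}=1$ and expand $e_{iv}$ in the orthonormal functions $\prod_{j\in U}(a_{ij}-\theta)/\sqrt{\theta(1-\theta)}$. Given $C$, such a function has mean
$$\prod_{j\in U}\sqrt{\theta/(1-\theta)}\,(B_{C_iC_j}-1).$$
By (A1), these means are orthogonal given $C_i$, and their second moments are at most $(M\theta)^{|U|}$. Since $0\le e_{iv}\le1$, Parseval's identity gives $E(u_{iv}-\bar u_{iv})^2\le M\theta\bar u_{iv}$. The Cauchy–Schwarz inequality and the independence of the labels now yield
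$$E\Big|\theta\sum_{i\ne v}\mathbf 1\{C_i=m\}u_{iv}-\pi_mw_v\Big|\le\sqrt{MN\theta^2w_v}+\sqrt{\theta w_v}.$$
The average of the right side over $v$ is $o(s)$, because $s\gg1+N\theta^2$. ∎

### A.3 Proof of Theorem 2.1: the lower bounds

Choose $k\ne l$ and $t$ attaining $\rho$, and put $\Gamma_m=B_{km}^tB_{lm}^{1-t}$. The minimizer $t$ is interior, so
$$\sum_m\pi_m\Gamma_m=\rho,\qquad \sum_m\pi_m\Gamma_m\log(\Gamma_m/B_{hm})=0\quad(h=k,l).\tag{8}$$
Let $P_{v,h}$ be the law of $Z$ given $C_{-v}$ and $C_v=h$. Let $Q_v$ be its law given $C_{-v}$ when each $a_{vj}$ has mean $\theta\Gamma_{C_j}/\rho$ and each $a_{iv}$ has mean $\theta\Gamma_{C_i}$. Under all these laws the summaries are independent.

**1. Posterior link probabilities.** In this step we condition on $C$. Put
$$x_{iv}=\theta B_{C_iC_v},\qquad \delta_{iv}=p_{iv}-x_{iv},\qquad I_i=-\log P(Z_i\mid C).$$
Since $Z_i$ has at most $e^{s\ell}$ values, $EI_i\le s\ell$ and $P(I_i>s\ell+x)\le e^{-x}$.

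The relative entropy of the posterior of $A_i$ with respect to its prior equals $I_i$. The prior is a product, so this is at least the sum of the marginal relative entropies. Hence
$$\sum_{v\ne i}\frac{\delta_{iv}^2}{2\max(p_{iv},x_{iv})}\le I_i.\tag{9}$$
Define $r_v=\sum_{i\ne v}E(\delta_{iv}^2\mathbf 1\{v\notin H_i\}\mid C)$. Then (9) implies
$$N^{-1}\sum_vr_v\le2\eta s\ell=O(\ell^{-6}),\qquad |H_i|\le8I_i/\eta.\tag{10}$$

For $i\ne v$, let $F^y=(1-y)F^0+yF^1$ be the law of $Z_i$ when the mean of $a_{iv}$ is changed to $y$. By Bayes' formula, with $x=x_{iv}$,
$$\frac{F^y(Z_i)}{F^x(Z_i)}=1+\frac{y-x}{x(1-x)}\,\delta_{iv}.\tag{11}$$

**2. Evidence from the other nodes.** For a small $q>0$, put
$$\psi(x,y)=x^{1+q}y^{-q}-(1+q)x+qy.$$
This function is nonnegative, homogeneous of degree one and subadditive. Fix $h\in\{k,l\}$ and $i\ne v$, and write $m=C_i$.

At a value of $Z_i$ that exposes $v$, we have $F^0\le M\theta F^1/\eta$. At such a value,
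$$\psi(F^{\theta\Gamma_m},F^{\theta B_{hm}})\le M\theta^2F^0+\theta F^1\psi(\Gamma_m,B_{hm})\le\theta F^1\{\psi(\Gamma_m,B_{hm})+o(1)\}.$$
At every other value, $|\delta_{iv}|\le\eta$, and (11) bounds the left side by $M\delta_{iv}^2F^x$. Sum over the values of $Z_i$ and then over $i$ to obtain
$$\log E_{Q_v}\prod_{i\ne v}\left\{\frac{Q_v(Z_i)}{P_{v,h}(Z_i)}\right\}^q\le\sum_m\{\psi(\Gamma_m,B_{hm})+o(1)\}W_{vm}+Mr_v.\tag{12}$$
By (8), $q^{-1}\sum_m\pi_m\psi(\Gamma_m,B_{hm})\to1-\rho$ as $q\to0$.

Fix $0<\epsilon<1/2$ and suppose that
$$C_v=k,\qquad r_v\le\ell^{-5},\qquad W_{vm}\le(1+2\epsilon)\pi_ms\quad\text{for all }m.\tag{13}$$
Take $q$ small and apply Markov's inequality to (12). With $Q_v$-probability $1-o(1)$,
$$\sum_{i\ne v}\log\frac{Q_v(Z_i)}{P_{v,h}(Z_i)}\le(1-\rho+4\epsilon)s\quad(h=k,l).\tag{14}$$

**3. Evidence from the node itself.** Apply Proposition 2.1 to $Z_v$, with $\gamma_j=\Gamma_{C_j}/\rho$, $\alpha_j=B_{hC_j}$ and $u=s+1$. By (8), $D=\log(1/\rho)$. Thus, for $C_{-v}$ outside a set of probability $o(1)$, the bounds
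$$\log\frac{Q_v(Z_v)}{P_{v,h}(Z_v)}\le\{\log(1/\rho)+\epsilon\}s\quad(h=k,l),\qquad -\log Q_v(Z_v)\le(s+1)\ell\tag{15}$$
hold with $Q_v$-probability at least $1-\beta_N$. Here $\beta_N\to0$ can be chosen independently of $v$ and the encoders. Call $v$ *good* if this probability bound and (13) both hold.

By Proposition 2.2, a nonrandom set of at least $\epsilon N/2$ nodes has $w_v\le(1+\epsilon)s$. With probability tending to one, a fraction $\pi_k+o(1)$ of these nodes have label $k$. By Proposition 2.2, (10) and the preceding paragraph, the expected number of them that violate another requirement is $o(N)$. So with probability tending to one there are at least $cN$ good nodes.

Put $T=e^{(J+5\epsilon)s}$ and
$$\mathcal E_v=\big\{Q_v(Z)\le T\min(P_{v,k}(Z),P_{v,l}(Z)),\ \ I_v\le\ell^3\big\}.$$
For good $v$, (14), (15) and $s=O(\ell)$ give
$$Q_v(\mathcal E_v)=1-o(1).\tag{16}$$

**4. Proof of (ii).** Suppose $C_{-v}$ is such that setting $C_v=k$ makes $v$ good. Then (16) gives $\sum_z\min(P_{v,k},P_{v,l})\ge1/(2T)$. It follows that any rules guessing $C_v$ from $(Z,C_{-v})$ have error probability at least $c/T$, on average over $v$.

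One such rule is $\varphi_v(\widehat C_v)$, where $\varphi_v$ is a permutation that best aligns $\widehat C_{-v}$ with $C_{-v}$. Suppose all communities have size at least $N\pi_{\min}/2$ and $\mathrm{MCR}\le\pi_{\min}/5$. Then every $\varphi_v$ equals the permutation defining the MCR. The fraction of errors of these rules is therefore at most $5\,\mathrm{MCR}/\pi_{\min}$, except on an event of probability $O(e^{-cN})$. Hence $E(\mathrm{MCR})\ge c/T$. Since $\epsilon$ is arbitrary, (ii) follows.

**5. A criterion for failure.** We claim that
$$\sum_{v:\,C_v=k}\frac{P_{v,l}(Z)}{P_{v,k}(Z)}\to\infty\ \text{ in probability}\tag{17}$$
implies $P(\mathrm{MCR}=0)\to0$. By Bayes' formula, (17) forces the posterior probability $P(C\mid Z)$ of the true labels to tend to zero in probability. When $\mathrm{MCR}=0$, the vector $C$ is one of at most $K!$ vectors determined by $Z$. So for every $x>0$,
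$$P(\mathrm{MCR}=0)\le P\{P(C\mid Z)>x\}+K!\,x,$$
which proves the claim.

**6. Proof of the converse in (iii).** By padding the summaries, we may assume $s\sim(1-\varepsilon)\log N/J$, with $\varepsilon<1$. Choose $\epsilon$ so that $T\le N^{1-\varepsilon/2}$. Condition on a vector $C$ with at least $cN$ good nodes. For good $v$, put
$$\xi_v=\frac{Q_v(Z)}{P_{v,k}(Z)}\,\mathbf 1_{\mathcal E_v}.$$
Then $E\xi_v=1-o(1)$ and $E\xi_v^2\le T$.

Let $v\ne v'$ be good, and put $g_{vv'}=E_{Q_v}(|\delta_{vv'}|\mathbf 1\{I_v\le\ell^3\})$. Bound $\mathbf 1_{\mathcal E_v}$ by $\mathbf 1\{I_v\le\ell^3\}$, and likewise for $v'$. Using (11), $E\delta_{iv}=0$ and the independence of the summaries, we get
$$E(\xi_v\xi_{v'})\le\exp\Big\{M\Big(g_{vv'}+g_{v'v}+\sum_{i\ne v,v'}E|\delta_{iv}\delta_{iv'}|\Big)\Big\}.\tag{18}$$

For $v\in H_i$ we have $\delta_{iv}^2\le p_{iv}$. Therefore
$$\sum_{i\ne v}E\delta_{iv}^2\le r_v+M\sum_mW_{vm}=O(\ell).$$
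By the Cauchy–Schwarz inequality and (13), the sum in (18) is at most $h_{vv'}+O(\ell^{-2})$, where $h_{vv'}=\sum_iP(v,v'\in H_i)$. Also, (9) and (10) give
$$\sum_{v'}g_{vv'}^2\le2\ell^3,\qquad \sum_{v,v'}h_{vv'}\le\sum_iE|H_i|^2\le MN\ell^{20}.$$

Join two good nodes if one of $g_{vv'}$, $g_{v'v}$ and $h_{vv'}$ exceeds $1/\ell$. This graph has at most $MN\ell^{21}$ edges. By Turán's theorem it has an independent set $V$ with $|V|\ge cN/\ell^{21}\gg T$.

For distinct $v,v'\in V$, (18) is at most $1+o(1)$. Chebyshev's inequality gives $\sum_{v\in V}\xi_v\ge|V|/2$ with probability tending to one. Finally, $P_{v,l}(Z)/P_{v,k}(Z)\ge\xi_v/T$ by the definition of $\mathcal E_v$. Hence (17) holds. ∎

### A.4 Proof of Theorem 2.1: the upper bounds

We use Theorem 2.1 of Le, Levina and Vershynin [15] in the following form. Consider an undirected graph on $N$ nodes with independent links of probabilities at most $d_0/N$. With probability at least $1-N^{-2}$, the following holds. If links incident to any set of at most $10N/d_0$ nodes are deleted in any way, leaving an adjacency matrix $A'$ with maximum degree $d'$, then
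$$\|A'-EA\|\le M(\sqrt{d_0}+\sqrt{d'}).$$
The next lemma is a standard consequence; compare [9, 16].

**Lemma A.1.** *Assume (A1). Consider the undirected model with link probabilities $\Delta B_{kl}/N$, where $\Delta\to\infty$. Suppose links at nodes of degree above $M_0\Delta$ may be missing. A polynomial-time estimator makes $o(N)$ errors with probability $1-O(N^{-2})$, up to a permutation preserving $(\pi,B)$.*

*Proof.* Let $d_0=\Delta\max B_{kl}$ and $j=\lceil10N/d_0\rceil$. If $j$ given nodes have degree above $M_0\Delta=20d_0$, then at least $10jd_0$ links touch them. The expected number of such links is at most $jd_0$. By Chernoff's bound and a union bound, no such set exists, except with probability $O(e^{-cN})$.

Delete all links at nodes whose observed degree exceeds $M_0\Delta$, and call the result $A'$. Let $\Pi=(\Delta B_{C_iC_j}/N)_{i,j}$. The cited theorem gives $\|A'-\Pi\|=O(\sqrt\Delta)$. Since $\Pi$ has rank at most $K$, the best rank-$K$ approximation of $A'$ is within $O(\sqrt\Delta)$ of $\Pi$ in Frobenius norm.

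Cluster the rows of this approximation using the best $K$ of them as centers. This solves $k$-means within a factor of two. It yields a matrix $\overline\Pi$ with at most $K$ distinct rows and $\|\overline\Pi-\Pi\|_F^2=O(\Delta)$.

With the required probability, the community sizes are $(\pi_k+o(1))N$. Rows of $\Pi$ from different communities then have squared distance at least $c\Delta^2/N$. Hence the clusters agree with the communities outside $O(N/\Delta)$ nodes. The cluster sizes and the rescaled block averages of $A'$ estimate $\pi$ and $B$ consistently. Name the clusters by the permutation that best matches these estimates to $(\pi,B)$. ∎

In Algorithm 1, each position costs $(1+o(1))\log_2(1/\theta)$ bits by (A2). So the summaries fit in $b$ bits, and $n=(1-o(1))s$. The links on marked pairs form the graph of Lemma A.1. We relabel $C$ by the permutation in that lemma, which changes neither the link probabilities nor the MCR.

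With probability $1-O(N^{-2})$, every node belongs to at most $2\Delta/\theta=o(N)$ marked pairs. These contain $O(\log N)=o(N\theta)$ links. Condition on $C$, the marks and the marked entries. Then $\widetilde C$ is fixed and the other entries are independent. Since $N\theta\gg\log N$, Chernoff's bound shows that, with probability $1-O(N^{-2})$ and uniformly in $v$ and $m$,
$$\sum_{j:\,\widetilde C_j=m}a_{vj}=(\pi_mB_{C_vm}+o(1))N\theta,\qquad \sum_{i:\,\widetilde C_i=m}a_{iv}=(\pi_mB_{C_vm}+o(1))N\theta.\tag{19}$$

Now condition on a network and pilot labels satisfying (19). Extend the lists indefinitely. This changes the summaries with probability $O(N^{-2})$, since each list has about $\log^2N\gg n$ hits in expectation. Each node then reports $n$ independent uniform neighbors.

Let $C_v=k$ and $l\ne k$, and put $y_m=(B_{lm}/B_{km})^{1-t}$ for $t\in[0,1]$. The probability that $l$ scores at least as high as $k$ is at most $E\prod_my_m^{Y_{vm}}$. By (19), the links sampled by $v$ contribute the factor $\{\rho_{kl}(t)+o(1)\}^n$. The links sampled by the other nodes contribute
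$$\prod_{i:\,a_{iv}=1}\left(1+\frac{y_{\widetilde C_i}-1}{|A_i|}\right)^n\le\exp\big[n\{\rho_{kl}(t)-1+o(1)\}\big].$$
Choose $t$ to minimize $\rho_{kl}(t)$ and sum over $l$. This proves (i).

For (iii), run the algorithm with $\lfloor(1+\varepsilon)b^*\rfloor$ bits. By (i), $P(\mathrm{MCR}>0)\le N\,E(\mathrm{MCR})\to0$. ∎

### A.5 Proof of Proposition 2.3

Take $s\asymp\log N$ and keep the pilot step. Divide the nodes into fixed ordered couples. Give each node a list of $\lceil\theta^{-2}\log^2N\rceil$ independent uniform couples. The node reports the first $n'$ entries for which it links to both members. Each position costs $(2+o(1))\log_2(1/\theta)$ bits, so we may take $n'=(1/2-o(1))s$.

Since $N\theta^2\gg\log N$, the argument for (19) gives the following counts, uniformly and with probability $1-O(N^{-2})$.

- A node with label $k$ links to both members of $(B_{km}B_{km'}/4+o(1))N\theta^2/2$ couples with pilot labels $(m,m')$.
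- A couple with labels $(k,k')$ receives two links from each of $(B_{km}B_{k'm}/2+o(1))N\theta^2$ nodes with pilot label $m$.

Classify each couple by maximum likelihood in the following working model. A member with label $k$ names $2n'$ nodes whose pilot labels are independent with law $B_{k\cdot}/2$. Independently, the couple is named by pilot class $m$ a Poisson$(sB_{km}B_{k'm}/2)$ number of times.

The moment generating function calculation of Appendix A.4 applies to these counts. An alternative that changes only one label, from $k$ to $l$, is preferred with probability at most $e^{-s(f(t)-o(1))}$. Here $k'$ is the unchanged label and
$$f(t)=-\log\rho_{kl}(t)+\frac12\sum_mB_{k'm}\big\{tB_{km}+(1-t)B_{lm}-B_{km}^tB_{lm}^{1-t}\big\}.$$
In this model $\rho=\sqrt{1-\lambda^2}$ and $f(1/2)=J$. Moreover,
$$|f'(1/2)|=\lambda\Big(2\lambda-\rho\log\frac{1+\lambda}{1-\lambda}\Big)>0,$$
because the logarithmic mean of $1+\lambda$ and $1-\lambda$ exceeds their geometric mean. Thus $\max_tf(t)>J$.

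For the alternative that changes both labels, take $t=1/2$. The two rows contribute $2\log(1/\rho)>J$ to the exponent, and the Poisson terms are nonnegative.

So for some $J'>J$, each couple is misclassified with conditional probability at most $e^{-(J'-o(1))s}$. Choose $s=\log N/J''$ with $J<J''<J'$ and take a union bound. ∎

### A.6 Proof of Theorem 2.2

For (i), fix $k\ne l$. Pad so that $1\le s=o(\log N)$, and choose $u$ with $s\ll u\ll\log N$. We show that
$$\frac1N\sum_vP\left\{\frac{P_{v,k}(Z)}{P_{v,l}(Z)}>\sqrt N\ \Big|\ C_v=k\right\}\to0.\tag{20}$$
This implies (17), and the criterion (17) is valid in both models.

**1. Arbitrary schemes in the directed model.** Proposition 2.1, with $\gamma_j=B_{kC_j}$ and $\alpha_j=B_{lC_j}$, shows that the log-likelihood ratio of $Z_v$ is at most $Mu$ with probability $1-o(1)$.

For $i\ne v$ and $y=\theta B_{C_il}$, the ratio in (11) is bounded away from zero. So the relative entropy between the two laws of $(Z_i)_{i\ne v}$ is at most $M\sum_iE(\delta_{iv}^2\mid C)$. By (5) and (9),
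$$\sum_vE\delta_{iv}^2\le E|A_i\cap H_i|+2\eta s\ell\le3s.$$
The expected relative entropy is thus $O(s)$ on average over $v$. The negative part of a log-likelihood ratio has mean at most one. Markov's inequality now gives (20).

**2. Linear sketches in the undirected model.** Fix an integer $R\ge2$ with $R\min B_{kl}\ge1$. Let $\chi$ be an independent uniform coloring of all pairs with $R$ colors.

Fix $v$, and generate the pairs avoiding $v$ as follows. A pair of color 1 is linked with probability $\theta$. Any other pair is linked with probability $\theta(RB_{C_iC_j}-1)/(R-1)$. Generate $A_v$ from the original model, independently of the colors. The resulting network has the correct law.

Let $U_v$ be the sum of $z_{ij}$ over the color-1 links avoiding $v$, and put
$$Y_v=U_v+\sum_ja_{vj}z_{vj},$$
with $z_{vj}=z_{jv}$. The channel $A_v\mapsto(\chi,Y_v)$ does not depend on the labels. Also, $Z$ is obtained from $(\chi,Y_v)$ by a randomization that depends only on $C_{-v}$.

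We bound the mutual information $\mathcal I_v$ of this channel under $A_v\sim P_1$. Write $\mathsf H$ for entropy. For independent elements $U,S,S'$ of an abelian group, data processing gives the inequality of [14]:
$$\mathsf H(U+S+S')-\mathsf H(U+S')\le\mathsf H(U+S)-\mathsf H(U).$$
Split $\sum_ja_{vj}z_{vj}$ into its $R$ color classes. Apply this inequality repeatedly, and use the symmetry of the colors at $v$, to obtain
$$\mathcal I_v=\mathsf H(Y_v\mid\chi)-\mathsf H(U_v\mid\chi)\le R\,I(A_v^{(1)};U\mid\chi).$$
Here $A^{(1)}$ is a graph with link probability $\theta$ on all color-1 pairs, and $U$ is its sketch. Given $\chi$, its links are independent, and each lies in two rows. By the chain rule,
$$\sum_vI(A_v^{(1)};U\mid\chi)\le2\mathsf H(U\mid\chi)\le2Ns\ell.$$

The average over $v$ of $P(\iota>u\ell)$ is therefore at most $(2Rs\ell+1)/(u\ell)=o(1)$. By Proposition 2.1, the likelihood ratio of $(\chi,Y_v)$ for $k$ against $l$ exceeds $N^{1/4}$ with probability $o(1)$, on average over $v$.

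Let $\mathcal B$ be the event in (20). Then $P_{v,l}(\mathcal B)\le N^{-1/2}$. Under $C_v=k$, the part of $\mathcal B$ on which the ratio for $(\chi,Y_v)$ is at most $N^{1/4}$ has probability at most $N^{1/4}P_{v,l}(\mathcal B)\le N^{-1/4}$. This proves (20).

**3. Proof of (ii).** Let $L_1$ and $L_2$ be the first two blocks of $n_0=\lceil M_1\theta^{-1}\log N\rceil$ nodes, where $M_1$ is a large constant. By (A2), $n_0=o(N)$. Choose a prime $p\in(2n_0,4n_0]$ and put $d=2\lceil M_2\log N\rceil$. For $1\le r\le d$, set $X_{jr}=j^{r-1}\bmod p$ if $j\le2n_0$, and $X_{jr}=0$ otherwise.

If $M_2$ is large, then with probability tending to one every node has at most $d/2$ neighbors in $L_1\cup L_2$. Any $d$ nonzero rows of $X$ form an invertible Vandermonde matrix modulo $p$. So $Z_i$ determines these neighbors, and Reed–Solomon syndrome decoding finds them in polynomial time.

Apply Lemma A.1 to the entries $a_{ij}$ with $i<j$ in $L_1$, taking $\Delta=n_0\theta$. For $v\notin L_1$, count the neighbors of $v$ in each estimated class. These links are conditionally independent of the estimate. For any fixed $c>0$, if $M_1$ is large, all such counts are within $c\Delta$ of $\Delta\pi_mB_{C_vm}$ with probability tending to one.

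The rows of $B$ are distinct, so choosing the nearest profile labels every node outside $L_1$ correctly, up to one common permutation. In particular it labels $L_2$ correctly. The same concentration holds for the numbers of neighbors in the true classes of $L_2$, and these counts label $L_1$. ∎
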